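\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tth}{\widetilde\theta}

\title{Two Turns per Step: Predictive States and Predictive Horizons of Deep Factorized Branches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two networks can realize the same function and respond differently to training. We ask how long they must agree, under every choice of data, before they are certain to agree forever. We determine this predictive horizon to within two steps for every deep linear branch whose product has rank at least two. The answer is governed by walks that move forward and backward through the layers. The predictors obtainable in $T\ge3$ gradient steps are determined by the weight products along walks with at most $2T$ turns, and they determine all such products with at most $2T-3$ turns. It follows that the minimal predictive state is the subnetwork reached by these walks, up to orthogonal changes of hidden coordinates.

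The horizon is not monotone in depth. For generic weights of hidden width $n$, it is at most two at depth two, linear in $n$ at depth three, and logarithmic in $n$ at every greater depth. The base of the logarithm at depth $L$ is $1/(2\sin(\pi/(4L-6)))$, which is the golden ratio when $L=4$. The worst-case horizon is $2\lfloor(L-1)/2\rfloor n+O(L)$. The lower bounds are witnessed by a function-preserving rescaling of a single hidden direction.
\end{abstract}

\noindent\textbf{Keywords:} predictive state, deep linear networks, learning dynamics, observability, Krylov subspaces.

\section{Introduction}

Take a branch of a neural computation consisting of $L$ trainable linear maps,
\[
\R^{d_0}\xrightarrow{W_1}\R^{d_1}\xrightarrow{W_2}\cdots\xrightarrow{W_L}\R^{d_L},
\qquad M=W_L\cdots W_1 .
\]
An observer chooses the training data and sees the product $M$ after each gradient step. The factors remain hidden. They nevertheless control how the product moves \citep{saxe2014,arora2018}, so longer experiments can distinguish more factorizations of the same matrix.

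\citet{rosario2026} organizes such distinctions into a \emph{backward predictive closure}, an increasing hierarchy whose limit is the least dynamically stable information containing a chosen observable. The same paper shows that a two-factor branch $M=UV$ has closed dynamics in the coordinates $(M,UU^\top,V^\top V)$, without asserting that these coordinates are minimal. Placing the two constructions side by side raises a question. For a branch of arbitrary depth, what is the limit of the hierarchy, and at which level is it reached?

We call that level the \emph{predictive horizon}. It is the number of steps after which agreement in all training experiments guarantees permanent agreement. We show that it equals a static quantity, the \emph{turning radius} of the weights, plus one, two, or three. Fix $L$ and $d_0,d_L\ge2$, let all hidden widths equal $n$, and put
\[
\lambda_L=\frac1{2\sin\frac{\pi}{4L-6}} .
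\]
The horizons of branches with $\rank M\ge2$ are then as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Depth & Generic weights & Worst case\\
\midrule
$L=2$ & at most $2$ & at most $2$\\
$L=3$ & $2n/(d_0+d_L)+O(1)$ & $2n+O(1)$\\
$L\ge4$ & $\log n/\log\lambda_L+O(1)$ & $2\lfloor(L-1)/2\rfloor n+O(1)$\\
\bottomrule
\end{tabular}
\end{center}
For example, with two inputs, two outputs, and hidden width $10^6$, the generic horizon is about $500{,}000$ steps at depth three. At depth four it lies between $26$ and $29$.

Several recent works show that training exposes distinctions invisible in the present function. \citet{bakman2026} use a function-preserving reparameterization to hide behavior that one update activates. \citet{ger2026} identify overlaps in low-rank recurrent networks that become visible only through learning. \citet{wang2026} defines finite-horizon and complete predictive quotients for general controlled learners. The closest work is that of \citet{yi2026}, who classify the conservation laws of gradient steps. They exhibit a change of two adjacent factors that escapes gradient flow and every single step but is detected by two steps. They also show that two updates force the minimal hidden width of a pair of factors, and they count the directions distinguished by one and two steps in a three-layer example. We therefore claim no novelty for the first row of the table. Our contribution is the determination, at every depth, of the complete quotient and of the rate at which training reveals it.

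Part~\ref{part:info} identifies the information contained in $T$ steps. Its main difficulty is that the observer sees only sums of contributions from different layers, which could cancel. Part~\ref{part:horizon} converts the result into the minimal predictive state and the horizon. All statements concern exact real arithmetic and simultaneous Euclidean gradient descent.

\part{Predictive Information in a Factorized Branch}
\label{part:info}

\section{Branches and their training experiments}

\subsection{A loss acts through one control matrix}

A \emph{branch} is a tuple $\theta=(W_1,\ldots,W_L)$ with $L\ge2$ and $W_j\in\R^{d_j\times d_{j-1}}$. The cuts $0,L$ are \emph{boundary} cuts, and $1,\ldots,L-1$ are \emph{hidden}. At cut $j$, the producer, the receiver, and their Gram matrices are
\[
P_j=W_j\cdots W_1,\qquad S_j=W_L\cdots W_{j+1},\qquad
B_j=P_j^\top P_j,\qquad A_j=S_jS_j^\top .
\]
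Empty products are identities, so $M=S_jP_j$ for every $j$. A gradient step of size $\eta>0$ on a differentiable loss $\ell(M)$ replaces $\theta$ by $\theta^G$, where
\begin{equation}\label{eq:step}
\boxed{\;W_j^G=W_j+S_j^\top GP_{j-1}^\top,\qquad G=-\eta\nabla\ell(M).\;}
\end{equation}
We call $G\in\R^{d_L\times d_0}$ the \emph{control}. Every control arises from a squared loss $\frac12\|M-Y\|_F^2$.

Throughout, $\tth$ denotes a second branch with the same $L,d_0,d_L$ and arbitrary hidden widths. For a quantity $X$ we write $\Delta X=X(\tth)-X(\theta)$ and $\Delta X^G=X(\tth^G)-X(\theta^G)$.

\begin{definition}[Training equivalence and predictive horizon]
Write $\theta\approx_0\tth$ if $\Delta M=0$, and $\theta\approx_{T+1}\tth$ if $\theta^G\approx_T\tth^G$ for every $G$. Write $\theta\approx_\infty\tth$ if $\theta\approx_T\tth$ for all $T$. The \emph{predictive horizon} of $\theta$ is
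\[
\tau(\theta)=\inf\{T:\ \theta\approx_T\tth\text{ implies }\theta\approx_\infty\tth\text{ for every }\tth\}.
\]
\end{definition}

The zero control does nothing, so these relations become finer as $T$ grows. Branches with the same product receive the same control from the same loss. Thus $\theta\approx_T\tth$ says exactly that the products agree at times $0,\ldots,T$ under every common sequence of losses.

\subsection{The equivalences are the levels of the backward closure}

For a Markov kernel $\mathsf K$ and an observable $\Phi$, the hierarchy of \citet{rosario2026} begins with $\mathcal H^{(0)}=\sigma(\Phi)$. The level $\mathcal H^{(T+1)}$ is generated by $\mathcal H^{(T)}$ and the functions $\mathsf K\varphi$, where $\varphi$ is bounded and $\mathcal H^{(T)}$-measurable.

Fix the widths and take the state $(\theta,Y)$, where $Y$ is the most recent target. Let $\mathsf K$ draw a standard Gaussian matrix $Y'$ and move to $(\theta^{\eta(Y'-M)},Y')$. Observe $\Phi=(M,Y)$.

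\begin{proposition}[Levels of the backward closure]\label{prop:closure}
The level $\mathcal H^{(T)}$ separates $(\theta,Y)$ from $(\tth,Y)$ if and only if $\theta\not\approx_T\tth$. In that case a single run of $T$ steps with common random targets separates the products with probability one.
\end{proposition}

\begin{proof}
The case $T=0$ is immediate. If $\theta\approx_T\tth$, their successors are $(T-1)$-equivalent for every $Y'$. By induction, each generator of $\mathcal H^{(T)}$ has the same value at the two states.

If $\theta\not\approx_T\tth$, the two polynomial maps $(Y_1,\ldots,Y_T)\mapsto(M_0,\ldots,M_T)$ differ, and hence differ almost everywhere. The two laws of $(\Phi_0,\ldots,\Phi_T)$ then differ. These laws are determined by the values of $\varphi_0\,\mathsf K(\varphi_1\,\mathsf K(\cdots\varphi_T))$, with each $\varphi_t$ a bounded measurable function of $\Phi$. All such functions are $\mathcal H^{(T)}$-measurable.
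\end{proof}

\section{Walks through the represented path}

\subsection{Excursions and turns}

A \emph{walk} is a sequence of cuts $\gamma=(i_0,\ldots,i_m)$ with $m\ge1$ and $|i_t-i_{t-1}|=1$. Assign $W_j$ to the move $j-1\to j$ and $W_j^\top$ to the move $j\to j-1$. Their composite is a linear map
\[
\theta[\gamma]:\R^{d_{i_0}}\to\R^{d_{i_m}}.
\]
A \emph{turn} is a position $0<t<m$ with $i_{t-1}=i_{t+1}$.

\begin{definition}[Excursion equivalence]
An \emph{excursion} is a walk whose endpoints are boundary cuts and whose other cuts are hidden. Write $\theta\equiv_k\tth$ if $\theta[\gamma]=\tth[\gamma]$ for every excursion $\gamma$ with at most $k$ turns.
\end{definition}

The excursions without turns give $M$ and $M^\top$. Those with one turn give $A_j$ and $B_j$ for $1\le j\le L-1$. At depth two there are no others. From depth three onward there are infinitely many.

\subsection{One step adds at most two turns}\label{sec:pieces}

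Substitute \eqref{eq:step} into $\theta^G[\gamma]$, where $\gamma$ is an excursion, and expand. Each term replaces some moves by their increments:
\[
W_j\ \text{ by }\ S_j^\top GP_{j-1}^\top,
\qquad
W_j^\top\ \text{ by }\ P_{j-1}G^\top S_j .
\]
In the first increment, $P_{j-1}^\top$ is the straight walk from $j-1$ to $0$, and $S_j^\top$ is the straight walk from $L$ to $j$. Both run opposite to the replaced move. The same holds for the second increment.

Each term is therefore a product of \emph{pieces} separated by factors $G$ or $G^\top$. A piece consists of a maximal stretch $(i_u,\ldots,i_v)$ of $\gamma$ without replaced moves, possibly with $u=v$. At each end adjoining a replaced move, the stretch is joined to the boundary by a straight walk directed opposite to that move. A piece is an excursion, except that it is an identity when $u=v\in\{0,m\}$. Its turns obey two rules.
\begin{itemize}
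\item[(R1)] Strictly between $u$ and $v$, the piece has the same turns as $\gamma$. Its only other possible turns are at $u$ and $v$.
\item[(R2)] If $u<v$ and the piece turns at $u$ or at $v$, then $\gamma$ does not turn at that position.
\end{itemize}
The second rule holds because the joining walk reverses the direction on exactly one side of that position.

\begin{proposition}[Sufficiency of $2T$ turns]\label{prop:suff}
If $\theta\equiv_{2T}\tth$, then $\theta\approx_T\tth$.
\end{proposition}

\begin{proof}
By (R1), a piece of an excursion with at most $k$ turns has at most $k+2$ turns. Hence $\theta\equiv_{k+2}\tth$ implies $\theta^G\equiv_k\tth^G$ for every $G$. Apply this $T$ times.
\end{proof}

The underlying mechanism is familiar. The neural tangent hierarchy generates new kernels by repeated differentiation \citep{huang2020}. The infinite-width analysis of \citet{chizat2022} expresses trained linear networks through iterated products of the initial matrices and their transposes. We now prove the converse, that the individual products can be recovered from the observed sums.

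\section{Gradient descent reveals two turns per step}

\begin{theorem}[Two turns per step]\label{thm:turns}
Let $\rank M\ge2$ and $T\ge3$. Then
\[
\boxed{\;\theta\equiv_{2T}\tth\quad\Longrightarrow\quad
\theta\approx_T\tth\quad\Longrightarrow\quad
\theta\equiv_{2T-3}\tth .\;}
\]
\end{theorem}

The gap of three turns is independent of depth, width, and time, and no genericity is assumed. The proof of the second implication uses only arbitrarily small controls of rank at most two. Assume $\rank M\ge2$ for the rest of this section.

\subsection{Two-parameter controls separate the layers}

Put $\pi_j=G(M^\top G)^{j-1}$ for $j\ge1$. As polynomials in $G$, the matrices $P_j(\theta^G)$ and $S_j(\theta^G)$ at a hidden cut have degrees at most $j$ and $L-j$. Multiplying the increments in \eqref{eq:step} shows that their parts of those degrees are
\begin{equation}\label{eq:top}
S_j^\top\pi_j\qquad\text{and}\qquad\pi_{L-j}P_j^\top .
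\end{equation}

A \emph{frame} consists of $a,b\in\R^{d_0}$ and $e,f\in\R^{d_L}$ with
\[
e^\top Ma=f^\top Mb=1,\qquad e^\top Mb=f^\top Ma=0 .
\]
Its \emph{test controls} are $G=x\,ea^\top+y\,fb^\top$ with $x,y\in\R$. For these, $\pi_j=x^jea^\top+y^jfb^\top$, so
\begin{equation}\label{eq:eigen}
\pi_jM^\top e=x^je,\quad \pi_jM^\top f=y^jf,\quad
\pi_j^\top Ma=x^ja,\quad \pi_j^\top Mb=y^jb .
\end{equation}

Frames can be completed in two ways. First, any $e,f$ with $M^\top e,M^\top f$ independent belong to a frame, and such pairs are dense. Second, suppose $e^\top Mb=0$ with $Mb\ne0$ and $M^\top e\ne0$. For every $a$ with $e^\top Ma=1$, the vectors $Ma,Mb$ are independent, so some $f$ completes the frame. The roles of $(a,e)$ and $(b,f)$ may be exchanged. In particular, every $a\notin\ker M$ and every $e\notin\ker M^\top$ belongs to some frame.

We use two further observations repeatedly. For small $(x,y)$ the updated product still has rank at least two, and a polynomial identity obtained for small $(x,y)$ holds for all $(x,y)$. Also, the whole setting is invariant under \emph{transposition}, which replaces $\theta$ by $(W_L^\top,\ldots,W_1^\top)$ and $G$ by $G^\top$. Transposition exchanges $A_j$ with $B_{L-j}$.

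\begin{lemma}[Pointwise proportionality]\label{lem:prop}
If $\rank X\ge2$ and $Yv\in\R Xv$ for all $v$ outside a proper subspace, then $Y\in\R X$.
\end{lemma}

\begin{proof}
Fix such a $v$ with $Xv\ne0$, and write $Yv=cXv$. For a dense set of $v'$, the hypothesis applies to $v'$ and $v+v'$, and $Xv,Xv'$ are independent. Comparing coefficients in $Y(v+v')$ gives $Yv'=cXv'$.
\end{proof}

\subsection{Three steps determine the Gram matrices at every cut}

For $2\le j\le L-1$, put $Z_j=P_j^\top W_jS_{j-1}^\top$.

\begin{lemma}[One step]\label{lem:one}
If $\theta\approx_1\tth$, then $\Delta B_1\in\R I$ and $\Delta Z_j\in\R M^\top$ for $2\le j\le L-1$.
\end{lemma}

\begin{proof}
The terms of degree $L-1$ in $M(\theta^G)$ leave exactly one layer unreplaced. By \eqref{eq:top},
\begin{equation}\label{eq:subleading}
\Delta A_{L-1}\,\pi_{L-1}+\sum_{j=2}^{L-1}\pi_{L-j}\,\Delta Z_j\,\pi_{j-1}+\pi_{L-1}\,\Delta B_1=0 .
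\end{equation}
Take a test control, and multiply by $(Ma)^\top$ on the left and $M^\top f$ on the right. By \eqref{eq:eigen}, the coefficient of $x^{L-j}y^{j-1}$ is $a^\top\Delta Z_jf$, which must vanish. For fixed $a\notin\ker M$, this applies to every $f\perp Ma$ with $M^\top f\ne0$. These vectors span $(Ma)^\perp$, because $\ker M^\top$ has codimension at least two. Thus $\Delta Z_j^\top a\in\R Ma$, and Lemma~\ref{lem:prop} gives $\Delta Z_j\in\R M^\top$.

Since $\pi_{L-j}M^\top\pi_{j-1}=\pi_{L-1}$, Equation~\eqref{eq:subleading} becomes
\[
(\Delta A_{L-1}+cI)\pi_{L-1}+\pi_{L-1}\Delta B_1=0
\]
for a scalar $c$. Set $(x,y)=(1,0)$ and multiply on the left by $(Ma)^\top$. This gives $\Delta B_1a\in\R a$ for every $a\notin\ker M$. Apply Lemma~\ref{lem:prop} with $X=I$.
\end{proof}

\begin{lemma}[Two steps]\label{lem:two}
If $\theta\approx_2\tth$, there are positive numbers $c_0,\ldots,c_{L-1}$, with $c_0=c_{L-1}=1$, such that
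\[
\widetilde B_j=c_jB_j,\qquad \widetilde A_j=c_{j-1}^{-1}A_j\qquad(1\le j\le L-1).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:one} after a small test control. The matrix $\Delta B_1^G$ is scalar, and therefore so is its quadratic part $G^\top\Delta A_1G$. At $y=0$ this part equals $x^2(e^\top\Delta A_1e)aa^\top$. Since $d_0\ge2$, we obtain $e^\top\Delta A_1e=0$ for a dense set of $e$. Thus $\Delta A_1=0$, and $\Delta B_{L-1}=0$ by transposition.

Let $2\le j\le L-1$. By \eqref{eq:top}, $Z_j(\theta^G)$ has degree at most $L+2$, and its part of that degree is
\[
\pi_j^\top A_jGB_{j-1}\pi_{L-j+1}^\top .
\]
Define $F_b(X)=e^\top MXMb$ and $F_a(X)=e^\top MXMa$. The proportionality in Lemma~\ref{lem:one} gives the polynomial identity
\[
F_b(\Delta Z_j^G)\,F_a\bigl(M(\theta^G)^\top\bigr)
=F_a(\Delta Z_j^G)\,F_b\bigl(M(\theta^G)^\top\bigr).
\]
The leading part of $M(\theta^G)^\top$ is $\pi_L^\top$, for which $F_a=x^L$ and $F_b=0$. The terms of degree $2L+2$ therefore give
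\[
x^{L+j}y^{L-j+1}\,e^\top\bigl(\widetilde A_jG\widetilde B_{j-1}-A_jGB_{j-1}\bigr)b=0 .
\]
Cancel the monomial and take the coefficient of $x$:
\[
(e^\top\widetilde A_je)(a^\top\widetilde B_{j-1}b)=(e^\top A_je)(a^\top B_{j-1}b).
\]
For fixed $e,b$, the admissible vectors $a$ form the affine hyperplane $e^\top Ma=1$, which spans $\R^{d_0}$. Hence
\begin{equation}\label{eq:tensor}
(e^\top\widetilde A_je)\,\widetilde B_{j-1}b=(e^\top A_je)\,B_{j-1}b
\end{equation}
whenever $e^\top Mb=0$, $Mb\ne0$, and $M^\top e\ne0$. Under these conditions both scalar factors are positive and $B_{j-1}b\ne0$.

Every $b\notin\ker M$ occurs in \eqref{eq:tensor}, and $\rank B_{j-1}\ge2$. Lemma~\ref{lem:prop} gives $\widetilde B_{j-1}=c_{j-1}B_{j-1}$ with $c_{j-1}>0$. Every $e\notin\ker M^\top$ also occurs, so \eqref{eq:tensor} gives $\widetilde A_j=c_{j-1}^{-1}A_j$.
\end{proof}

\begin{lemma}[Three steps]\label{lem:three}
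If $\theta\approx_3\tth$, then $\theta^G\equiv_1\tth^G$ for every test control $G$.
\end{lemma}

\begin{proof}
Fix a frame and a hidden cut $j$. Consider the polynomials
\[
q_e(x,y)=e^\top MB_j(\theta^G)M^\top e,\qquad
q_f(x,y)=f^\top MB_j(\theta^G)M^\top f,
\]
and their counterparts $\widetilde q_e,\widetilde q_f$. By \eqref{eq:top} and \eqref{eq:eigen}, the leading forms of $q_e$ and $q_f$ are the nonzero monomials
\[
(e^\top A_je)\,x^{2j}\qquad\text{and}\qquad(f^\top A_jf)\,y^{2j}.
\]
The leading form of a common factor would divide both, so $q_e$ and $q_f$ are coprime.

For small $(x,y)$, Lemma~\ref{lem:two} makes $B_j(\tth^G)$ a multiple of $B_j(\theta^G)$. Thus $\widetilde q_eq_f=q_e\widetilde q_f$, and $q_e$ divides $\widetilde q_e$. Their degrees agree, so $\widetilde q_e=\kappa_jq_e$ for a constant $\kappa_j$.

Let $c_0,\ldots,c_{L-1}$ be the constants of Lemma~\ref{lem:two} for the original pair. Since $MM^\top e\ne0$, we have $q_e(0,0)>0$. Evaluation at the origin gives $\kappa_j=c_j$, while the leading forms give $\kappa_j=c_{j-1}^{-1}$. Starting from $c_0=1$, we find that every $\kappa_j$ is one. The proportionality factor for small $(x,y)$ is therefore $\widetilde q_e/q_e=1$. Hence $\Delta B_j^G=0$ for all test controls. Transposition gives $\Delta A_j^G=0$, and $\Delta M^G=0$ by hypothesis.
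\end{proof}

\subsection{Each further step supplies two more turns}

\begin{lemma}[Extension at both ends]\label{lem:extend}
Let $k\ge1$ be odd. If $\theta^G\equiv_k\tth^G$ for every test control $G$, then $\theta\equiv_{k+2}\tth$.
\end{lemma}

\begin{proof}
The control $G=0$ gives $\theta\equiv_k\tth$. Let $\gamma$ be an excursion with exactly $k$ turns. Call a piece of $\gamma$ an \emph{extension} if all $k$ turns lie strictly between its positions $u$ and $v$.

Every excursion with $k+1$ or $k+2$ turns is an extension of some such $\gamma$. Indeed, remove its last turn by continuing straight to the boundary. If there were $k+2$ turns, remove the first in the same way. It therefore suffices to prove that the branches agree on all extensions of $\gamma$. We use induction on the length of $\gamma$.

\emph{The branches agree on all other pieces.} Consider a piece that is not an extension and has more than $k$ turns. By (R1), it has exactly $k-1$ turns strictly inside and turns at both $u<v$. By (R2), the remaining turn of $\gamma$ lies strictly before $u$ or strictly after $v$. Reversing the walk if necessary, assume the former.

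Let $\gamma'$ follow the piece up to position $u$ and follow $\gamma$ afterward. It has $k$ turns, and the piece is one of its extensions. The walk $\gamma$ turns exactly once before $u$, so the joining walk has the initial direction of $\gamma$ and starts at the same boundary. It reaches $i_u$ without turning. Thus $\gamma'$ is shorter than $\gamma$, and the induction hypothesis applies to the piece.

\emph{The extensions satisfy one linear identity.} By transposition, assume that $\gamma$ starts at $0$. Since $k$ is odd, it also ends at $0$. Let $m$ be its length, and let its first and last turns occur at cuts $p$ and $p'$. Its extensions are the pieces $\gamma_{ij}$ with $u=j$ and $v=m-i$, where $0\le j<p$ and $0\le i<p'$.

A term of the expansion of $\theta^G[\gamma]$ contains at most one extension. The terms containing $\gamma_{ij}$ sum to $\beta_i^\top\theta[\gamma_{ij}]\beta_j$, where
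\[
\beta_0=I_{d_0},\qquad \beta_j=GP_{j-1}^\top P_{j-1}(\theta^G)\quad(j\ge1).
\]
These coefficients are built from $G$ and pieces that are not extensions, so they are the same for both branches. The terms without an extension also agree. Writing $\Delta_{ij}=\tth[\gamma_{ij}]-\theta[\gamma_{ij}]$, we obtain
\begin{equation}\label{eq:linear}
\sum_{i,j}\beta_i^\top\Delta_{ij}\beta_j=0
\end{equation}
for every test control. Set $\Delta_{ij}=0$ outside the stated index range.

\emph{The identity permits no cancellation.} Suppose that some $\Delta_{ij}$ is nonzero, and let $\mu$ be the largest corresponding value of $i+j$. Then $\mu\ge1$, because $\gamma_{00}=\gamma$. Put $\pi_0=I_{d_0}$. By \eqref{eq:top}, $\beta_j$ has degree $j$ and leading part $\pi_j$. The part of degree $\mu$ in \eqref{eq:linear} is consequently
\begin{equation}\label{eq:antidiag}
\sum_{i+j=\mu}\pi_i^\top\Delta_{ij}\pi_j=0 .
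\end{equation}
Multiplying by $e^\top M$ on the left and $M^\top f$ on the right gives
\[
y^\mu e^\top M\Delta_{0\mu}f
+\sum_{\substack{i+j=\mu\\ i,j\ge1}}x^iy^j\,e^\top\Delta_{ij}f
+x^\mu e^\top\Delta_{\mu0}M^\top f=0 .
\]
The monomials are distinct and the admissible pairs $(e,f)$ are dense. Hence $M\Delta_{0\mu}=0$, $\Delta_{\mu0}M^\top=0$, and all the middle matrices vanish. Equation~\eqref{eq:antidiag} reduces to
\[
\Delta_{0\mu}\pi_\mu+\pi_\mu^\top\Delta_{\mu0}=0 .
\]
Multiplication on the right by $M^\top f$ gives $\Delta_{0\mu}f=0$. Multiplication on the left by $e^\top M$ gives $e^\top\Delta_{\mu0}=0$. By density both matrices vanish, contradicting the choice of $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:turns}]
The first implication is Proposition~\ref{prop:suff}. For $T=3$, the second follows from Lemmas~\ref{lem:three} and~\ref{lem:extend}. For $T>3$, induction gives $\theta^G\equiv_{2T-5}\tth^G$ for small test controls, and hence for all test controls. Lemma~\ref{lem:extend} gives $\theta\equiv_{2T-3}\tth$.
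\end{proof}

\part{The Minimal Predictive State and Its Horizon}
\label{part:horizon}

\section{The core is the minimal predictive state}

An \emph{inward walk} starts at a boundary cut and thereafter visits only hidden cuts. For a hidden cut $i$, let $K_s(i)\subseteq\R^{d_i}$ be the sum of the images of $\theta[\gamma]$ over inward walks ending at $i$ with at most $s$ turns. In particular $K_{-1}(i)=0$. Put $K(i)=\bigcup_sK_s(i)$, and let $K(0),K(L)$ be the full boundary spaces. Then $W_i$ maps $K(i-1)$ into $K(i)$, and $W_i^\top$ maps $K(i)$ into $K(i-1)$.

\begin{definition}[Core and turning radius]
The \emph{core} of $\theta$ is its restriction to the spaces $K(i)$. Its \emph{turning radius} is
\[
r(\theta)=\min\{s\ge0:\ K_s(i)=K(i)\text{ at every hidden cut }i\}.
\]
Two cores are \emph{isometric} if there are bijective linear isometries $O_i:K(i)\to\widetilde K(i)$, with $O_0,O_L$ the identities, such that $O_iW_i=\widetilde W_iO_{i-1}$ on $K(i-1)$.
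\end{definition}

\begin{lemma}[Finite determination of the core]\label{lem:flat}
Let $r=r(\theta)$. If $\theta\equiv_{2r+3}\tth$, the cores are isometric. Conversely, branches with isometric cores agree on all excursions.
\end{lemma}

\begin{proof}
Let $\gamma,\gamma'$ be inward walks ending at $i$, each with at most $r+1$ turns. The product $\theta[\gamma']^\top\theta[\gamma]$ belongs to an excursion with at most $2r+3$ turns. Therefore $\theta[\gamma]v\mapsto\tth[\gamma]v$ preserves inner products and extends to an isometry $O_i$ of $K_{r+1}(i)$ onto $\widetilde K_{r+1}(i)$. It maps $K_r(i)$ onto $\widetilde K_r(i)$, so $\widetilde K_r(i)=\widetilde K_{r+1}(i)$.

Appending a move adds at most one turn. Thus the spaces $\widetilde K_r(i)$ are closed under moves between hidden cuts, and they form the core of $\tth$. For the same reason the maps $O_i$ intertwine these moves. The one-move walks give $O_1W_1=\widetilde W_1$ and $O_{L-1}W_L^\top=\widetilde W_L^\top$. The adjoint of the latter is the required relation for $W_L$.

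Conversely, an isometry of cores intertwines the restricted maps and their adjoints, and therefore every excursion product.
\end{proof}

\begin{theorem}[Minimal predictive state]\label{thm:state}
If $\rank M\ge2$, then
\[
\boxed{\;\theta\approx_\infty\tth
\iff\theta\approx_{r(\theta)+3}\tth
\iff\text{the cores of $\theta$ and $\tth$ are isometric}.\;}
\]
\end{theorem}

\begin{proof}
The first condition implies the second. The second gives $\theta\equiv_{2r(\theta)+3}\tth$ by Theorem~\ref{thm:turns}, and hence the third by Lemma~\ref{lem:flat}. The third implies the first by Lemma~\ref{lem:flat} and Proposition~\ref{prop:suff}.
\end{proof}

At depth two, the core is determined up to isometry by $(M,A_1,B_1)$ and determines these matrices. The Gram-completed state of \citet{rosario2026} is therefore minimal wherever $\rank M\ge2$. Lemma~\ref{lem:two} recovers this state in two steps, so $\tau\le2$ there.

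Lemma~\ref{lem:flat} is a standard type of argument, related to uniqueness of minimal linear realizations \citep{kalman1963} and to flat extensions of moment matrices \citep{curto1996}. The spaces $K_s$ are block Krylov spaces, generated at depth three as in bidiagonalization \citep{golub1965}. Exact compression of training to invariant hidden subspaces also appears in \citet{yi2026}. The additional content of Theorem~\ref{thm:state} is that gradient descent detects everything inside the core.

\section{The horizon is the turning radius up to a constant}

A direction that takes many turns to reach also takes many turns to leave. The next lemma makes this precise.

\begin{lemma}[Invisible insertions]\label{lem:insert}
Let $s\ge-1$. In an excursion product, insert at one or more visits to hidden cuts $i$ a symmetric matrix annihilating $K_s(i)$. The result is zero if the excursion has at most $2s+1$ turns. It is also zero if the excursion has at most $2s+2$ turns and all insertions occur at turns.
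\end{lemma}

\begin{proof}
The part before the first insertion is an inward walk, as is the reverse of the part after the last. Under either hypothesis they have at most $2s+1$ turns together. One has at most $s$, and its image is annihilated by the adjacent insertion.
\end{proof}

\begin{theorem}[Predictive horizon]\label{thm:horizon}
If $\rank M\ge2$, then
\[
\boxed{\;r(\theta)+1\le\tau(\theta)\le r(\theta)+3 .\;}
\]
More precisely, a function-preserving rescaling of one hidden direction produces a branch $\tth$ with $\theta\approx_{r(\theta)}\tth$ and $\theta\not\approx_\infty\tth$.
\end{theorem}

\begin{proof}
The upper bound is contained in Theorem~\ref{thm:state}. Put $r=r(\theta)$. Choose a hidden cut $i$ and a unit vector $w\in K_r(i)$ orthogonal to $K_{r-1}(i)$. This is possible by minimality of $r$, or by $M\ne0$ when $r=0$. For $\alpha>0$ with $\alpha\ne1$, set
\[
R=I+(\alpha-1)ww^\top,\qquad
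\widetilde W_i=RW_i,\qquad \widetilde W_{i+1}=W_{i+1}R^{-1},
\]
and leave the other layers unchanged.

A straight passage through cut $i$ is unaffected. A turn there acquires the factor $R^{\pm2}=I+(\alpha^{\pm2}-1)ww^\top$. Expanding these factors and applying Lemma~\ref{lem:insert} with $s=r-1$ gives $\theta\equiv_{2r}\tth$. Hence $\theta\approx_r\tth$ by Proposition~\ref{prop:suff}.

Some inward walk $\gamma$ ending at $i$ has exactly $r$ turns and satisfies $z=\theta[\gamma]^\top w\ne0$. Follow $\gamma$ and then its reverse. In the expansion for this excursion, a term with an insertion before the central turn vanishes, because its first insertion is preceded by at most $r-1$ turns. The same holds for insertions after the central turn. The product therefore changes by $(\alpha^{\pm2}-1)zz^\top\ne0$. Theorem~\ref{thm:turns} gives $\theta\not\approx_\infty\tth$.
\end{proof}

The rescaling is a reparameterization of the kind used by \citet{bakman2026}. Their choice acts on the first update. Choosing $w$ in the last Krylov space postpones its effect for at least $r(\theta)$ updates, whatever the data, the step sizes, and the size of $\alpha$. By the upper bound, no other modification at the same depth can postpone an eventual difference beyond step $r(\theta)+3$.

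\begin{corollary}[Width of an exact $T$-step substitute]\label{cor:width}
Let $\rank M\ge2$ and $T\ge3$. Every $\tth\approx_T\theta$ has hidden widths $\widetilde d_i\ge\dim K_{T-2}(i)$. Some $\tth\approx_T\theta$ has hidden widths $\dim K_T(i)$.
\end{corollary}

\begin{proof}
The Gram matrix of the generators of $K_{T-2}(i)$ consists of excursion products with at most $2T-3$ turns. By Theorem~\ref{thm:turns}, it is the same for both branches, and its rank is at most $\widetilde d_i$. For the second claim, compress the layers orthogonally to the spaces $K_T(i)$. This inserts the projection $\Pi_i=I-(I-\Pi_i)$ at each hidden visit. Lemma~\ref{lem:insert} gives $\theta\equiv_{2T+1}\tth$, and Proposition~\ref{prop:suff} applies.
\end{proof}

\section{Depth three is the slowest generic depth}

In this section $L\ge3$, $d_0,d_L\ge2$, and every hidden width is $n\ge2$. Put $D=d_0+d_L$. A property is \emph{generic} if it holds outside a proper algebraic subset of the weights. It then holds almost surely under any initialization with a density.

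\subsection{Counting inward walks}

Let $\nu_s$ be the number of inward walks from cut $0$ with at most $s$ turns. The number from cut $L$ is the same.

\begin{lemma}[Growth of the walk count]\label{lem:count}
For $L=3$, $\nu_s=s+2$. For $L\ge4$, the ratio $\nu_s/\lambda_L^s$ lies between positive constants depending only on $L$. For $L=4$, $\nu_s=F_{s+5}-2$, where $F_1=F_2=1,F_3=2,\ldots$ are the Fibonacci numbers.
\end{lemma}

\begin{proof}
A walk with exactly $s$ turns is specified by its turning cuts and its endpoint. These form an alternating sequence $j_1>j_2<j_3>\cdots$ of length $s+1$ in $\{1,\ldots,L-1\}$. Replace $j_t$ by $L-j_t$ for odd $t$. The inequalities then say that consecutive entries sum to at most $L-1$.

The count is $L-1$ for $s=0$. For $s\ge1$ it is $\mathbf1^\top H^s\mathbf1$, where
\[
H_{pq}=\mathbf1\{p+q\le L-1\},\qquad1\le p,q\le L-2 .
\]
Put $\omega=\pi/(4L-6)$ and $v_p=\cos((2p-1)\omega)>0$. Since $(2L-3)\omega=\pi/2$,
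\[
(Hv)_p=\sum_{q=1}^{L-1-p}\cos((2q-1)\omega)
=\frac{\sin(2(L-1-p)\omega)}{2\sin\omega}=\lambda_Lv_p .
\]
Bounding $\mathbf1$ above and below by multiples of $v$ shows that $\mathbf1^\top H^s\mathbf1$ is comparable to $\lambda_L^s$. For $L\ge4$ we have $\lambda_L>1$, so the cumulative count has the same order. For $s\ge1$ the exact count is $1$ when $L=3$ and $F_{s+3}$ when $L=4$. Summation gives the stated formulas.
\end{proof}

\subsection{Generic weights attain the counting bound}

\begin{theorem}[Generic horizon]\label{thm:generic}
Let $\rho=\min\{s\ge0:D\nu_s\ge(L-1)n\}$. For generic $\theta$, the core is the whole branch and
\[
\rho+1\le\tau(\theta)\le\rho+4 .
\]
In particular, for $n\ge D$,
\[
\boxed{\;\tau(\theta)=
\begin{cases}
2n/D+O(1),&L=3,\\[3pt]
\log(n/D)/\log\lambda_L+O(1),&L\ge4,
\end{cases}\;}
\]
with constants depending only on $L$.
\end{theorem}

\begin{proof}
A \emph{labelled walk} is a pair $(\gamma,v)$ consisting of an inward walk and a coordinate vector at its starting boundary. There are $D\nu_s$ labelled walks with at most $s$ turns, so
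\begin{equation}\label{eq:countbound}
\sum_{i=1}^{L-1}\dim K_s(i)\le D\nu_s .
\end{equation}

We construct one branch with $K_\rho(i_*)=\R^n$ at some hidden cut $i_*$. List the labelled walks with at most $\rho$ turns in order of nondecreasing length. Stop as soon as some cut $i_*$ is the endpoint of $n$ listed walks. This happens because $D\nu_\rho\ge(L-1)n$.

The list is closed under taking nonempty prefixes. It therefore forms a forest whose roots are the boundary coordinate vectors, with the parent of a walk obtained by deleting its last move. Assign distinct coordinate vectors of $\R^n$ to the listed walks ending at each hidden cut. Let $W_i$ be the zero--one adjacency matrix of the forest between cuts $i-1$ and $i$.

For a listed pair $(\gamma,v)$ of length $m$, the vector $\theta[\gamma]v$ sums the endpoints of all walks in the forest that start at $v$ and follow the cuts of $\gamma$. Exactly one of these ends at depth $m$, namely the one ending at $(\gamma,v)$. All others end at smaller depth. The vectors obtained at each cut are thus linearly independent by triangularity. In particular $K_\rho(i_*)=\R^n$.

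This equality is witnessed by a minor that is a nonzero polynomial in the weights, so it holds generically. Also generically, $W_2,\ldots,W_{L-1}$ are invertible and $\rank M\ge2$. A straight walk from $i_*$ to any other hidden cut then gives an invertible map, and appending it adds at most one turn. Hence $K_{\rho+1}(i)=\R^n$ at every hidden cut. Together with \eqref{eq:countbound}, this gives $\rho\le r(\theta)\le\rho+1$. Apply Theorem~\ref{thm:horizon} and Lemma~\ref{lem:count}.
\end{proof}

Thus, from depth three onward, a state that predicts generic training must retain all the weights up to orthogonal changes of hidden coordinates. The numerical example in the introduction has $D=4$ and $n=10^6$. It gives $\rho=499{,}998$ for $L=3$ and $\rho=25$ for $L=4$.

If $n\ge D\nu_s$, the same construction accommodates all labelled walks with at most $s$ turns, so \eqref{eq:countbound} is generically an equality. For generic branches with $T\ge3$ and $n\ge D\nu_T$, Corollary~\ref{cor:width} therefore places the least total hidden width of an exact $T$-step substitute between $D\nu_{T-2}$ and $D\nu_T$. This grows linearly in $T$ at depth three and as $\lambda_L^T$ at greater depth.

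The forest is a truncated form of the creation-and-annihilation construction of free probability \citep{voiculescu1992}. Its depth-three counterpart appears in the limit model of \citet{chizat2022}, where training occupies a number of coordinates linear in time. At that depth an inward walk can only oscillate across the middle layer. From depth four onward it can choose where to turn, and those choices produce exponential growth.

\subsection{Exceptional weights are slow at every depth from three}

\begin{theorem}[Worst-case horizon]\label{thm:worst}
Let $n\ge3$ and $h=\lfloor(L-1)/2\rfloor$. Then
\[
\boxed{\;2h(n-3)+1\le\max_{\rank M\ge2}\tau(\theta)\le2hn+2 .\;}
\]
\end{theorem}

\begin{proof}
Put $r=r(\theta)$. Choose a shortest labelled walk $(\gamma,v)$ for which $\theta[\gamma]v$ lies outside $K_{r-1}$ at its endpoint. It has at least $r$ turns. The vectors produced by its prefixes ending at any fixed hidden cut are independent. Otherwise one of them would be a combination of the vectors of shorter prefixes. Applying the rest of $\gamma$ would then express $\theta[\gamma]v$ through shorter labelled walks, whose vectors lie in $K_{r-1}$.

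Thus $\gamma$ visits each hidden cut at most $n$ times. Its cuts alternate in parity, and exactly $h$ hidden cuts are even. It therefore makes at most $2hn+1$ hidden visits. The first and last are not turns, so $r\le2hn-1$. Theorem~\ref{thm:horizon} gives the upper bound.

For the lower bound, let every layer copy the first two coordinates. Use the remaining hidden coordinates to attach to the first input coordinate a simple path whose successive cuts are
\[
0,\ (1,2)^{n-2},\ (3,4)^{n-2},\ \ldots,\ (2h-1,2h)^{n-2}.
\]
Here exponents denote repetition. Give each path edge weight one and set all remaining weights to zero. Then $\rank M=2$, and the displayed inward walk has $2h(n-3)$ turns.

Its product has a nonzero entry at the far endpoint of the path. Any inward walk with a nonzero entry there must traverse the path edges in order. Its sequence of directions contains that of the displayed walk as a subsequence, so it has at least as many turns. Hence $r\ge2h(n-3)$, and Theorem~\ref{thm:horizon} gives the lower bound.
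\end{proof}

Finite automata show a similar contrast. Distinguishing two states can require an experiment of length linear in the number of states \citep{moore1956}, although much shorter experiments suffice for almost all machines \citep{trakhtenbrot1973}. For factorized branches the worst case is linear in the width, even though the number of parameters is quadratic.

\section{Surrounding networks and the rank condition}

\subsection{The delay persists inside a Transformer}

Place a branch inside any differentiable network with additional parameters $\psi$. An example is a PreNorm feed-forward branch with $L-1$ hidden stages, identity activations, and no biases. Every minibatch loss has the form $\ell(M,\psi)$. As long as two networks share $(M,\psi)$, gradient descent supplies the same control to their branches and the same update to $\psi$.

The two branches of Theorem~\ref{thm:horizon} therefore give complete networks with identical functions for $r(\theta)$ steps, on every data sequence, while all surrounding parameters also train. The upper bounds concern the branch product itself. Applying them to the complete network requires that the product be observable and that the data supply the test controls.

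\subsection{A closed output gate costs at most one more step}

Some rank condition is necessary. If every width is one, permuting the scalar factors commutes with \eqref{eq:step} and preserves the product. The branches $(1,2)$ and $(2,1)$ are then equivalent for all time, although their cores are not isometric. It is enough, however, for training to be able to reach rank two.

\begin{corollary}[Eventually attainable rank]
Suppose some sequence of $t$ controls takes $\theta$ to a branch whose product has rank at least two. Then $\theta\approx_\infty\tth$ if and only if the cores are isometric, and
\[
r(\theta)+1\le\tau(\theta)\le r(\theta)+t+3 .
\]
\end{corollary}

\begin{proof}
Some $2\times2$ minor of the final product is a nonzero polynomial in the controls, so rank at least two is reached for a dense set of control sequences. If $\theta\approx_{T+t}\tth$ with $T\ge3$, Theorem~\ref{thm:turns} applies after each such sequence. Letting the controls tend to zero gives $\theta\equiv_{2T-3}\tth$.

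Use this implication in the proofs of Theorems~\ref{thm:state} and~\ref{thm:horizon}. The choice of $w$ when $r=0$ remains possible, since otherwise $W_1$ and $W_L$ would both vanish and no control would move the branch.
\end{proof}

The function-preserving insertions of \citet{rosario2026} begin with a closed output gate, $W_L=0$. One step then gives $M(\theta^G)=GB_{L-1}$. The corollary applies with $t=1$ whenever $d_L\ge2$ and $\rank P_{L-1}\ge2$.

\section{Conclusion}

For a factorized branch of rank at least two, the backward predictive closure has a concrete description. Up to a fixed delay, each level adds two turns to the walks whose products are known. Its limit is the core up to isometry, and the level at which that limit is reached is the turning radius plus one, two, or three. Counting walks then shows that generic branches reveal their predictive state most slowly at depth three.

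We have not determined which of the three values occurs for each branch. The classification also leaves out branches whose product can never exceed rank one, including those with scalar output. It concerns varying data and exact observations, so a single fixed loss or a finite measurement precision may support a coarser state. Trained biases, nonlinear activations, and optimizers with memory change the expansion of Section~\ref{sec:pieces} and require a separate analysis.

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2018)]{arora2018}
S.~Arora, N.~Cohen, and E.~Hazan.
On the optimization of deep networks: Implicit acceleration by overparameterization.
In \emph{International Conference on Machine Learning}, 2018.

\bibitem[Bakman et~al.(2026)]{bakman2026}
Y.~Bakman, D.~N. Yaldiz, E.~Triantafillou, P.~Kairouz, S.~Avestimehr, and S.~P. Karimireddy.
Hair-trigger alignment: Black-box evaluation cannot guarantee post-update alignment.
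arXiv:2601.22313, 2026.

\bibitem[Chizat et~al.(2022)]{chizat2022}
L.~Chizat, M.~Colombo, X.~Fern\'andez-Real, and A.~Figalli.
Infinite-width limit of deep linear neural networks.
arXiv:2211.16980, 2022.

\bibitem[Curto and Fialkow(1996)]{curto1996}
R.~E. Curto and L.~A. Fialkow.
Solution of the truncated complex moment problem for flat data.
\emph{Memoirs of the American Mathematical Society}, 119(568), 1996.

\bibitem[Ger and Barak(2026)]{ger2026}
Y.~Ger and O.~Barak.
Learning reveals invisible structure in low-rank RNNs.
arXiv:2605.04115, 2026.

\bibitem[Golub and Kahan(1965)]{golub1965}
G.~Golub and W.~Kahan.
Calculating the singular values and pseudo-inverse of a matrix.
\emph{Journal of SIAM, Series B: Numerical Analysis}, 2:205--224, 1965.

\bibitem[Huang and Yau(2020)]{huang2020}
J.~Huang and H.-T. Yau.
Dynamics of deep neural networks and neural tangent hierarchy.
In \emph{International Conference on Machine Learning}, 2020.

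\bibitem[Kalman(1963)]{kalman1963}
R.~E. Kalman.
Mathematical description of linear dynamical systems.
\emph{Journal of SIAM, Series A: Control}, 1:152--192, 1963.

\bibitem[Moore(1956)]{moore1956}
E.~F. Moore.
Gedanken-experiments on sequential machines.
In \emph{Automata Studies}, pages 129--153. Princeton University Press, 1956.

\bibitem[Rosario~Freytes(2026)]{rosario2026}
L.~F. Rosario~Freytes.
Architecture before the formula: Training-dependent computational semantics in Transformers.
arXiv:2601.11618, 2026.

\bibitem[Saxe et~al.(2014)]{saxe2014}
A.~M. Saxe, J.~L. McClelland, and S.~Ganguli.
Exact solutions to the nonlinear dynamics of learning in deep linear neural networks.
In \emph{International Conference on Learning Representations}, 2014.

\bibitem[Trakhtenbrot and Barzdin(1973)]{trakhtenbrot1973}
B.~A. Trakhtenbrot and Ya.~M. Barzdin.
\emph{Finite Automata: Behavior and Synthesis}. North-Holland, 1973.

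\bibitem[Voiculescu et~al.(1992)]{voiculescu1992}
D.~V. Voiculescu, K.~J. Dykema, and A.~Nica.
\emph{Free Random Variables}. American Mathematical Society, 1992.

\bibitem[Wang(2026)]{wang2026}
Q.~Wang.
Fiber fingerprints of hidden learning-state dynamics.
arXiv:2608.15976, 2026.

\bibitem[Yi and You(2026)]{yi2026}
J.~Yi and L.~You.
Lost in discretization: Which conservation laws survive gradient steps?
arXiv:2612.47272, 2026.

\end{thebibliography}

\end{document}
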